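# Limits of the finite population correction in block subsampling: the vanishing and fixed fraction cases

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Extrapolation; finite population correction; interpolation; lower bounds; strong mixing; subsampling.

*MSC 2020:* Primary 62G09; secondary 62M10, 60G10.

*Abstract:* Bertail & Politis (2001) observed that the finite population correction has the same form for blocks of a time series as for subsets of i.i.d. data. It is asked here whether there is any statistic for which it is equally effective. Suppose that the mixing coefficients are summable, that the studentization satisfies an integrability condition, and that the block lengths diverge, the largest being $b=o(n)$. For every root-$n$ statistic with a continuous limit law, the error of the subsampling distribution is shown never to be $o_P(\sqrt{b/n})$, with or without the correction. The same is true of its Richardson extrapolations on geometrically separated block lengths. The lower bound holds with probability arbitrarily close to one unless the limit law has a density with Lipschitz logarithm, and each such law is a true exception. For monotone, regularly varying rates, with $b\to\infty$ and $\limsup b/n<1$, the usual sufficient conditions for consistency are also shown to be necessary for each statistic with a continuous limit law, whatever nonrandom correction factor is used.

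## 1. INTRODUCTION

Consider observations $X_1,\dots,X_n$ from a strictly stationary sequence. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$. Let $T_n$ be a real statistic estimating $\theta$, and let $S_n>0$ be a studentizing statistic, possibly equal to 1. The following is assumed throughout.

**(A)** $\alpha(k)\to0$, $S_n\to1$ in probability, and for some nondecreasing $\tau_n>0$, the variable $Z_n=\tau_n(T_n-\theta)$ has a continuous limiting distribution function $K$.

Any other positive limit of $S_n$ is reduced to 1 by a change of units. Write $J_n$ for the distribution function of the root $R_n=Z_n/S_n$. A subscript $b,i$ indicates that a quantity is computed from the block $(X_i,\dots,X_{i+b-1})$. With $q=n-b+1$, the subsampling estimator of $J_n$ is

$$K_b(x)=\frac1q\sum_{i=1}^q \mathbb 1\{\tau_bS_{b,i}^{-1}(T_{b,i}-T_n)\le x\}.\tag{1}$$

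It is consistent when $b\to\infty$, $b/n\to0$ and $\delta=\tau_b/\tau_n\to0$; see Politis & Romano (1994) and Politis, Romano & Wolf (1999). The finite population correction replaces $K_b(x)$ by $K_b(x/c)$, where $c=(1-b/n)^{-1/2}$ if $\tau_n=\sqrt n$.

For i.i.d. data one may use all subsets of size $b$ instead of blocks, and for the mean the correction is then very effective. It gives consistency when $b/n$ tends to a fraction in $(0,1)$ (Wu 1990). It improves interpolation with the normal law (Booth & Hall 1993). It also makes the extrapolation of two subsampling distributions second-order correct (Bertail & Politis 2001).

For blocks, interpolation was studied by Hall & Jing (1996) and Bertail (1997). In the case of the studentized mean, Bertail & Politis (2001) obtained upper bounds close to $n^{-1/4}$, $n^{-1/3}$ and $n^{-2/3}$ for the errors of subsampling, extrapolation and interpolation, respectively. Their Remarks 4 and 5 point out that the factor $1-b/n$ reappears for blocks, leave open whether it improves the order of the extrapolation, and express doubt that second-order accuracy is possible.

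To see what is at issue, take $S_n=1$ and let $F_n$ be the empirical distribution function of the $Z_{b,i}$. Then

$$K_b(x)=F_n(x+\delta Z_n).\tag{2}$$

There are two random errors in (2): the fluctuation of $F_n$, and the shift due to centering at $T_n$. For a root-$n$ statistic, both are typically of order $\sqrt{b/n}$. For the mean computed on all subsets, they cancel to leading order, and this is what makes a correction of order $b/n$ visible. It is therefore natural to ask whether there is *any* statistic, of *any* mixing sequence, for which they cancel with blocks.

For the mean, the answer can be read from a Brownian approximation. Lahiri (2001) found in this way the random limit of $K_b$ at a fixed fraction, and Shao & Politis (2013) treated asymptotically linear statistics. No such calculation is available in general, because (A) says nothing about the joint law of the statistic on overlapping blocks. Indeed, Section 2.3 shows that the leading fluctuation of $F_n$ can be a pure translation, which is exactly what cancellation requires.

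In the present paper, we show that complete cancellation is nevertheless impossible. Section 2 treats $b/n\to0$, for summable mixing coefficients and rates no faster than $\sqrt n$. Cancellation with nonvanishing probability forces the logarithm of the limiting density to be Lipschitz. Cancellation with probability tending to one also forces the limit to be normal, which is a contradiction. Section 3 treats fixed fractions, with no condition on the mixing rate. Two lemmas on sums of nearly 1-dependent variables are proved in the Appendix; the second adapts a result of Janson (2015).

No smoothness, linearity or moment condition is imposed on $T_n$. The results also apply to blocks of i.i.d. data, so the obstruction comes from the blocks rather than from the dependence.

## 2. VANISHING SAMPLING FRACTIONS

### 2.1. A general lower bound.

We consider estimators of the form

$$\hat K_n(x)=\sum_{j=1}^I\lambda_jK_{b_j}(x/c_j),\tag{3}$$

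where $I$ is fixed, and $\lambda_j$, $b_j$ and $c_j>0$ are nonrandom and may depend on $n$. Put $b=\max_jb_j$, $\delta=\tau_b/\tau_n$ and $d_n=\sum_j\lambda_j\tau_{b_j}/\tau_b$. We use two further assumptions.

**(B)** $\sum_k\alpha(k)<\infty$ and $E|S_n^{-1}-1|\to0$.

**(C)** $\min_jb_j\to\infty$, $c_j\to1$ and $\sum_j|\lambda_j|\le\Lambda$ for a constant $\Lambda$. Moreover $\delta\to0$, $\sqrt{b/n}=O(\delta)$ and $\liminf|d_n|>0$.

The second part of (B) holds whenever $S_n$ is bounded away from zero. For a single subsampling distribution with $c_1\to1$, (C) holds if $b\to\infty$, $b/n\to0$ and $\tau_n=n^\beta$ with $0<\beta\le1/2$. It is verified for extrapolations in Section 2.2.

Let $\mathcal D$ be the space of smooth functions with compact support, and write $F(g)=\int g\,dF$. For $g\in\mathcal D$, define

$$\nu_i(g)=\sum_{j=1}^I\lambda_j\,g(c_jR_{b_j,i}),\qquad Y_k(g)=\frac1{2b}\sum_{i=2(k-1)b+1}^{2kb}\{\nu_i(g)-E\nu_i(g)\}.$$

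With $N=\lfloor(n-b+1)/(2b)\rfloor$, let

$$\Sigma_L(g)=\sum_{k=1}^LY_k(g),\qquad W_n(g)=\frac{\Sigma_N(g)}{\sqrt N},\qquad v_n(g)=\operatorname{var}Y_1(g)+2\operatorname{cov}\{Y_1(g),Y_2(g)\}.$$

The $Y_k(g)$ are linear in $g$, and they satisfy the conditions of the Appendix.

**Lemma 1.** *Under (A)–(C), for each $g\in\mathcal D$,*

$$\hat K_n(g)=E\nu_1(g)+N^{-1/2}W_n(g)-\delta d_nZ_nK(g')+o_P(\delta).\tag{4}$$

*Proof.* The $j$th term of $\hat K_n(g)$ is $\lambda_j$ times the average, over $i\le n-b_j+1$, of

$$g(c_jR_{b_j,i}-y_i),\qquad y_i=c_j(\tau_{b_j}/\tau_n)Z_n/S_{b_j,i}.$$

We use the inequality $|g(x-y)-g(x)+yg'(x)|\le C_g\min(|y|,y^2)$. On the event $\{|Z_n|\le M\}$, the average remainder has expectation at most a constant times

$$\delta\,E\min(S_{b_j}^{-1},\delta S_{b_j}^{-2})\le\delta\,(4\delta+2E|S_{b_j}^{-1}-1|)=o(\delta).$$

Since $Z_n$ is tight, the remainder is $o_P(\delta)$.

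Next, the average of $g'(c_jR_{b_j,i})/S_{b_j,i}$ tends to $K(g')$ in probability. Indeed, $S_{b_j,i}$ may be replaced by 1 because of (B), after which the mean tends to $K(g')$ and the variance is $O(b/n)$. This gives the third term of (4).

Finally, restricting the average of $g(c_jR_{b_j,i})$ to $i\le2bN$ discards at most $3b$ terms. It therefore changes the average by $O(b/n)=o(\delta)$, and gives the first two terms. ∎

Call $K$ *log-Lipschitz* if it has a positive density whose logarithm is Lipschitz on $\mathbb R$. The logistic and Cauchy laws are log-Lipschitz. The normal and Gumbel laws are not, nor is any law whose support is not the whole line.

**Proposition 1.** *Assume (A)–(C). Let $G_n$ be any nonrandom, bounded, right-continuous functions, and put $\Delta_n=\sup_x|\hat K_n(x)-G_n(x)|$.*

*(i) There is an $\varepsilon>0$ such that $P(\Delta_n>\varepsilon\delta)\ge\varepsilon$ for all large $n$.*

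*(ii) If $K$ is not log-Lipschitz, then $\lim_{\varepsilon\downarrow0}\liminf_nP(\Delta_n>\varepsilon\delta)=1$.*

*Proof.* If either conclusion fails, there are a subsequence, numbers $\varepsilon_n\to0$ and an $\eta>0$ such that the events $\mathcal E_n=\{\Delta_n\le\varepsilon_n\delta\}$ have probability at least $\eta$. If (i) fails, we can arrange that $P(\mathcal E_n)\to1$. We work along this subsequence and first show that $K$ is log-Lipschitz.

*Step 1.* On $\mathcal E_n$, integration by parts gives $|\hat K_n(g)+\int g'G_n\,dx|\le\varepsilon_n\delta\int|g'|\,dx$. Put $\kappa_n=(\delta d_n\sqrt N)^{-1}$, which is bounded by (C). By Lemma 1, there are constants $m_n(g)$ such that

$$\{\kappa_nW_n(g)-K(g')Z_n-m_n(g)\}\,\mathbb 1_{\mathcal E_n}\to0\quad\text{in probability}.\tag{5}$$

We shall use the following fact twice. If $U_n$ has a continuous limit law, then $(U_n-m_n)\mathbb 1_{\mathcal E_n}$ cannot tend to zero in probability for any constants $m_n$. This holds because the distribution functions converge uniformly and the limit is uniformly continuous.

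Fix $g_0\in\mathcal D$ with $K(g_0')=1$. Such a function exists, for otherwise the measure $K$ would be a multiple of Lebesgue measure. Passing to a further subsequence, assume that $\kappa_n\to\kappa$ and $v_n(g_0)\to v$. If $\kappa v=0$, then $\kappa_nW_n(g_0)\to0$ in probability by Lemma 2 of the Appendix, and (5) contradicts the continuity of $K$. Hence $\kappa\ne0$ and $v>0$.

*Step 2.* Let $g\in\mathcal D$ and put $h=g-K(g')g_0$. Then $K(h')=0$, so that $Z_n$ is absent from (5) for $h$. If $v_n(h)$ had a positive limit point, Lemma 2 would give $\kappa_nW_n(h)$ a nondegenerate normal limit along a subsequence, contrary to (5). Thus $v_n(h)\to0$. Lemma 3 now shows that for every fixed $L$,

$$E|\Sigma_L(h)|=E|Y_1(h)|+o(1).\tag{6}$$

*Step 3.* Let $M$ bound $|Y_1(g_0)|$ for all $n$. There is an integer $L$ such that $\liminf_nE|\Sigma_L(g_0)|\ge M+1$. Otherwise, along a further subsequence and for some $L_n\to\infty$, we would have $L_n^{-1/2}\Sigma_{L_n}(g_0)\to0$ in mean, which contradicts Lemma 2 since $v>0$. Note that $L$ does not depend on $g$.

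Using $K(g')g_0=g-h$ and (6), we obtain

$$\begin{aligned}(M+1)|K(g')|&\le E|\Sigma_L(g)|+E|\Sigma_L(h)|+o(1)\\&\le L\,E|Y_1(g)|+E|Y_1(h)|+o(1)\\&\le(L+1)E|Y_1(g)|+M|K(g')|+o(1).\end{aligned}$$

Since $E|Y_1(g)|\le2E|\nu_1(g)|\le2\Lambda K(|g|)+o(1)$, it follows with $C=2\Lambda(L+1)$ that

$$|K(g')|\le C\,K(|g|)\qquad\text{for all }g\in\mathcal D.\tag{7}$$

By the Hahn–Banach theorem in $L^1(K)$, there is a function $\psi$ with $|\psi|\le C$ and $K(g')=K(\psi g)$ on $\mathcal D$. The distributional derivative of the measure $K$ is thus the finite signed measure $-\psi\,dK$. Hence $K$ has a density $\rho$, which is absolutely continuous with $\rho'=-\psi\rho$. By Gronwall's inequality $\rho$ has no zero, and so $\log\rho$ is Lipschitz. This proves (ii).

*Step 4.* If $P(\mathcal E_n)\to1$, then (5) gives $Z_n+m_n(g_0)=\kappa_nW_n(g_0)+o_P(1)$. By Lemma 2, $K$ is then normal. A normal law is not log-Lipschitz, so this contradicts Step 3 and proves (i). ∎

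**Remark 1.** Because $G_n$ is arbitrary, no nonrandom adjustment of the bias can affect the bound. When $K$ is a centered normal law, the factors $c_j$ may even be replaced by data-dependent factors $\hat c_j=1+O_P(\delta)$. Indeed,

$$g(\hat c_jx)=g(x)+(\hat c_j-1)xg'(x)+O_P(\delta^2)$$

uniformly in $x$. Thus (4), taken with $c_j=1$, acquires the extra term $\sum_j\lambda_j(\hat c_j-1)\int xg'(x)\,dK(x)$, which vanishes for odd $g$. Steps 1–3, restricted to odd functions, give (7) for these functions. But $K(g')$ is now proportional to $\int xg(x)\,dK(x)$. Hence (7) fails for $g(x)=g_1(x-t)-g_1(-x-t)$, where $g_1\in\mathcal D$ is nonnegative and nonzero and $t$ is large.

**Remark 2.** The condition on $d_n$ cannot be omitted from a result that covers all statistics. Take i.i.d. standard normal data, $T_n=X_1/\sqrt n$, $\tau_n=\sqrt n$ and $b_1=4b_2$. By (2), $2K_{b_2}-K_{b_1}$ differs from the standard normal distribution function by $O_P(n^{-1/2}+b/n)$, which is $o_P(\delta)$.

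### 2.2. Extrapolation and interpolation.

Let $\tau_n=\sqrt n$. Take $b=b_1>\dots>b_I\to\infty$, with $b=o(n)$ and $\limsup b_{j+1}/b_j<1$ for each $j<I$. Let $c_j$ be either $1$ or $(1-b_j/n)^{-1/2}$. The Richardson extrapolation (Bickel & Yahav 1988; Bertail 1997) is the estimator (3) whose weights solve

$$\sum_{j=1}^I\lambda_jb_j^{-k/2}=n^{-k/2},\qquad k=0,\dots,I-1.\tag{8}$$

The case $I=1$ is ordinary subsampling, and $I=2$ is the extrapolation of Bertail & Politis (2001). When $K$ is known, the interpolation is

$$K_n^{\rm int}(x)=(1-\delta)K(x)+\delta K_b(x/c_1),\qquad\delta=\sqrt{b/n}.$$

We say that the root has an *expansion of order $I$* if, uniformly in $x$,

$$J_m(x)=K(x)+\sum_{k=1}^Im^{-k/2}p_k(x)+o(m^{-I/2}),\tag{9}$$

where the $p_k$ are bounded and continuous and $p_I$ is not constant.

**Proposition 2.** *Assume (A) and (B), with $\tau_n$, $b_j$, $c_j$ and $\lambda_j$ as above.*

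*(i) Proposition 1 applies with $\delta=\sqrt{b/n}$. In particular, $\sup_x|\hat K_n(x)-J_n(x)|$ is not $o_P(n^{-1/2})$, so $\hat K_n$ is not second-order correct.*

*(ii) If the root has an expansion of order $I$, then $\sup_x|\hat K_n(x)-J_n(x)|$ is not $o_P(n^{-I/(2I+2)})$.*

*(iii) If the root has an expansion of order 2, then $\sup_x|K_n^{\rm int}(x)-J_n(x)|$ is not $o_P(n^{-2/3})$.*

*Proof.* Put $u_j=b_j^{-1/2}$ and $u_0=n^{-1/2}$. In all products, $l$ ranges over $1,\dots,I$. The solution of (8) is

$$\lambda_j=\prod_{l\ne j}\frac{u_l-u_0}{u_l-u_j}.$$

For $l\neq j$, the difference $|u_l-u_j|$ is at least a fixed positive multiple of $\max(u_l,u_j)$. Hence

$$\lambda_j=O(1),\qquad\lambda_ju_j^I=O(u_1\cdots u_I).\tag{10}$$

The polynomial $\{1-\prod_l(1-u/u_l)\}/u$ has degree $I-1$ and equals $1/u_j$ at $u=u_j$. Applying (8) to it gives

$$\sum_j\lambda_j\sqrt{b_j/n}=1-\prod_l\bigl(1-\sqrt{b_l/n}\bigr)\ge\sqrt{b/n}.$$

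Thus $d_n\ge1$ and (C) holds. As $b\to\infty$, (i) follows.

For (ii), let $r_n=n^{-I/(2I+2)}$ and suppose that the error is $o_P(r_n)$. Proposition 1(i) forces $\sqrt{b/n}=o(r_n)$. This means that $b=o(n^{1/(I+1)})$, whence $r_n=o(b^{-I/2})$.

Choose $g\in\mathcal D$ with $a=-\int g'p_I\,dx\ne0$. Since $\sup_x|g(c_jx)-g(x)|=O(b/n)$, Lemma 1 gives

$$\hat K_n(g)=\sum_j\lambda_jJ_{b_j}(g)+O_P(\sqrt{b/n}).$$

Applying (8) to the polynomial $u^I-\prod_l(u-u_l)$ gives $\sum_j\lambda_ju_j^I-u_0^I=-\prod_l(u_0-u_l)$. Together with (9) and (10), this yields

$$\hat K_n(g)-J_n(g)=\{(-1)^{I+1}a+o(1)\}\,u_1\cdots u_I+o_P(r_n).$$

Since $u_1\cdots u_I\ge b^{-I/2}$, the right-hand side is not $o_P(r_n)$, a contradiction.

For (iii), write $K_n^{\rm int}-J_n=\delta\{K_b(\cdot/c_1)-G_n\}$, where $G_n=K+(J_n-K)/\delta$. By Proposition 1(i), an error $o_P(n^{-2/3})$ requires $b/n=o(n^{-2/3})$. In that case $n^{-2/3}=o\{(nb)^{-1/2}\}$. But for $g$ with $a=-\int g'p_2\,dx\ne0$, Lemma 1 and (9) give

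$$K_n^{\rm int}(g)-J_n(g)=\{a+o(1)\}(nb)^{-1/2}+O_P(b/n),$$

which is again a contradiction. ∎

**Remark 3.** The exponents $1/4$, $1/3$ and $2/3$ obtained here are those approached by the upper bounds of Bertail & Politis (2001). Under (A) and (B), no statistic with the corresponding expansion (9) can improve on them, with or without the correction. Part (i) confirms their doubt about second-order accuracy, and it requires no expansion.

### 2.3. When the limit law is log-Lipschitz.

The exception in Proposition 1(ii) cannot be reduced. For each log-Lipschitz law, the two errors in (2) can be made to cancel with positive probability.

**Proposition 3.** *Let $K$ be log-Lipschitz, and let $b=b_n$ be odd, with $b\to\infty$ and $b/n\to0$. There are i.i.d. observations, statistics satisfying (A) with $\tau_n=\sqrt n$, $S_n=1$ and limit $K$, and an event $\mathcal E$ of positive probability, such that along even $n$,*

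$$\mathbb 1_{\mathcal E}\,\sup_x|K_b(x)-K(x)|=o_P(\sqrt{b/n}).$$

*Proof.* Let $\rho$ be the density of $K$, and choose $a>0$ with $a|\rho'|\le\rho$. Then $\rho$ is bounded, is Lipschitz and vanishes at infinity. Moreover $K^{(s)}=K-sa\rho$ is a distribution function for $s=\pm1$.

Let $X_t=(\xi_t,U_t)$, where the $\xi_t$ are standard normal, the $U_t$ are uniform on $(0,1)$, and all are independent. We take $\theta=0$ and define $T_m$ through $Z_m=\sqrt m\,T_m$.

For odd $m$, let $Z_m$ be the $U_1$-quantile of $K^{(s)}$, where $s$ is the sign of $\xi_1+\dots+\xi_m$. Then $Z_m$ has exactly the law $K$.

For even $n$, let $s_i$ be the sign of $\xi_i+\dots+\xi_{i+b-1}$, and put

$$V_n=\frac a{\delta q}\sum_{i=1}^qs_i.$$

For $|i|\le b$, we have $\operatorname{cov}(s_0,s_i)=(2/\pi)\arcsin(1-|i|/b)$. Lemma 2, applied to averages of $2b$ consecutive signs, shows that $V_n$ has the limit law $H=\mathcal N\{0,a^2(2-4/\pi)\}$. Because $\rho(x)\ge\rho(0)e^{-|x|/a}$, we can write $K=\eta H+(1-\eta)H_1$ for some $\eta\in(0,1)$ and some distribution function $H_1$. Put $Z_n=V_n$ on $\mathcal E=\{U_1\le\eta\}$, and let $Z_n$ be the $U_2$-quantile of $H_1$ otherwise. Then $Z_n$ has limit law $K$.

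Given the $\xi_t$, the block values $Z_{b,i}$ are independent, with laws $K^{(s_i)}$. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to the two groups $s_i=\pm1$, we get

$$F_n(x)=K(x)-\delta V_n\rho(x)+O_P(n^{-1/2})$$

uniformly in $x$. By (2), again uniformly,

$$K_b(x)=K(x)+\delta(Z_n-V_n)\rho(x)+O_P(\delta^2+n^{-1/2}).$$

The middle term vanishes on $\mathcal E$, and the last term is $o_P(\delta)$. ∎

## 3. FIXED SAMPLING FRACTIONS

We now drop (B) and (C), and ask whether Wu's (1990) theorem has a block analogue for some statistic. The next result shows that $K_b$ cannot even have a nonrandom limit. The proof slides the whole sample along the sequence. Only the blocks at the two ends are exchanged as it moves, and this severely restricts the motion of $T_n$.

**Proposition 4.** *Assume (A). Suppose that, along a subsequence, $b/n\to f\in(0,1)$ and $\tau_b/\tau_n\to\delta_0>0$. Then there is no nonrandom distribution function $G$ to which $K_b$ converges weakly in probability along that subsequence.*

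*Proof.* Suppose that $G$ exists, and let $\varphi$ be its characteristic function. For real $s$, let $\zeta_n(s)$ be the value of $\tau_b(T_n-\theta)$ on the sample shifted by $\lfloor sq\rfloor$ places, and put

$$A_n(s,u)=\frac1q\sum_{l=1}^q\exp\bigl(\mathrm iuZ_{b,\lfloor sq\rfloor+l}\bigr).$$

The variables $Z_{b,l}-\zeta_n(0)$ are tight, uniformly in $l$. Removing the studentization therefore changes the characteristic function of $K_b$ by $o_P(1)$. By stationarity, for all $s$ and $u$,

$$A_n(s,u)-\varphi(u)e^{\mathrm iu\zeta_n(s)}\to0\quad\text{in probability}.\tag{11}$$

The same relation holds along any sequence of integer shifts. Fix $u_0>0$ such that $|\varphi|\ge1/2$ on $[-u_0,u_0]$.

*Step 1.* Along a further subsequence, the finite-dimensional laws of $\{\zeta_n(s),s\in\mathbb Q\}$ converge to those of a process $\zeta$. Each $\zeta(s)$ has the continuous law $K(\cdot/\delta_0)$.

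A shift of one place changes $A_n$ by at most $2/q$. By (11) for $|u|\le u_0$, it changes $\zeta_n$ by $o_P(1)$. The rounding in $\lfloor sq\rfloor$ is thus immaterial, and $\zeta$ is stationary.

Let $m$ be an integer exceeding $1/(1-f)$, so that $mq-n\to\infty$. By strong mixing, $\{\zeta(s),s\le0\}$ and $\{\zeta(s),s\ge m\}$ are independent.

*Step 2.* The sum $\sum_{j=0}^{L-1}A_n(s+j,u)$ runs over $Lq$ consecutive blocks. Replacing $s$ by $t$ changes it by at most $2|s-t|+2/q$, whatever the value of $L$. Hence (11) implies that, almost surely,

$$\Bigl|\sum_{j=0}^{L-1}\bigl\{e^{\mathrm iu\zeta(s+j)}-e^{\mathrm iu\zeta(t+j)}\bigr\}\Bigr|\le4|s-t|\tag{12}$$

for all $L$, all rational $s$ and $t$, and all $|u|\le u_0$.

Now $\sup_{|u|\le u_0}|e^{\mathrm iuy}-1|\ge\min(2,2u_0|y|/\pi)$. Taking $L=1$ and $|s-t|<1/2$ in (12), we find that

$$|\zeta(s)-\zeta(t)|\le2\pi|s-t|/u_0.$$

Thus $\zeta$ extends to a stationary process on $\mathbb R$ whose paths are Lipschitz with a nonrandom constant. In particular, the independent variables $\zeta(0)$ and $\zeta(m)$ have a bounded difference, so each of them is bounded. If $K$ has unbounded support, this is already a contradiction.

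*Step 3.* In the remaining case, fix $s\in(0,1)$ and put $\chi_j=e^{\mathrm iu\zeta(j+s)}-e^{\mathrm iu\zeta(j)}$. This sequence is stationary and centered, and it is uncorrelated beyond lag $m$. For $|u|\le u_0$, its partial sums are bounded by (12), so

$$\sum_{|j|\le m}E(\chi_0\bar\chi_j)=0.$$

Since $\zeta$ is bounded, the left-hand side is a real analytic function of $u$. It therefore vanishes for all real $u$.

By Fubini's theorem and stationarity, $\zeta$ is almost surely differentiable at each fixed point. Dividing by $(su)^2$ and letting $s\downarrow0$, we obtain for $u\neq0$

$$\sum_{|j|\le m}E\bigl[\zeta'(0)\zeta'(j)\,e^{\mathrm iu\{\zeta(0)-\zeta(j)\}}\bigr]=0.$$

Averaging over $u\in(0,U)$ and letting $U\to\infty$ gives

$$\sum_{|j|\le m}E\bigl[\zeta'(0)\zeta'(j)\,\mathbb 1\{\zeta(0)=\zeta(j)\}\bigr]=0.\tag{13}$$

The zeros of $t\mapsto\zeta(t)-\zeta(t+j)$ at which the derivative exists and is nonzero are isolated, and hence countable. By Fubini's theorem and stationarity again, $\zeta'(0)=\zeta'(j)$ almost surely on $\{\zeta(0)=\zeta(j)\}$. Every term of (13) is therefore nonnegative, and the term $j=0$ gives $E\{\zeta'(0)^2\}=0$.

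The paths of $\zeta$ are thus constant. Then $\zeta(0)$ equals the independent variable $\zeta(m)$, so it is degenerate. This contradicts the continuity of $K$. ∎

The standard conditions for consistency were known to be needed in general, as the sample mean shows. It now follows that they are needed for each statistic separately.

**Corollary.** *Assume (A), with $\tau_n$ regularly varying, $b\to\infty$ and $\limsup b/n<1$. There exist nonrandom $c_n>0$ such that*

$$\sup_x|K_b(x/c_n)-K(x)|\to0\quad\text{in probability}$$

*if and only if $b/n\to0$ and $\tau_b/\tau_n\to0$.*

*Proof.* Sufficiency, with $c_n=1$, is the consistency theorem recalled after (1).

Conversely, suppose that such $c_n$ exist. The distribution functions $EK_b$ are tight because $\tau_b\le\tau_n$, and hence so are the $K(c_n\,\cdot)$. Every subsequence thus has a further one along which $b/n\to f<1$, $\tau_b/\tau_n\to\delta_0$, and $K_b$ converges weakly in probability to a nonrandom $G$.

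If $f>0$, regular variation gives $\delta_0>0$, contrary to Proposition 4. So $f=0$, and strong mixing then shows that $A_n(0,u)$ converges in probability to a constant. The derivation of (11) remains valid. It shows that $e^{\mathrm iu\zeta_n(0)}$ also converges to a constant for $|u|\le u_0$. The limit law of $\zeta_n(0)=(\tau_b/\tau_n)Z_n$ is therefore degenerate, which forces $\delta_0=0$. ∎

**Remark 4.** These results concern the estimation of a distribution, and they give no lower bound on coverage error. A random limit can still be calibrated, as in Shao & Politis (2013). They also do not apply to methods that join several blocks, such as the block bootstrap, whose second-order correctness was proved by Götze & Künsch (1996). Data-dependent block lengths, extrapolation across fixed fractions, and rates faster than $\sqrt n$ at vanishing fractions are not treated here.

## APPENDIX: SUMS OF NEARLY 1-DEPENDENT VARIABLES

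Suppose that $\sum_k\alpha(k)<\infty$ and $b\to\infty$. For each $n$, let $\{Y_k,k\in\mathbb Z\}$ be strictly stationary and centered, with $|Y_k|\le M$ for a fixed $M$. Assume that $Y_k$ is a function of the $X_t$ with $2(k-1)b<t<(2k+1)b$. Put

$$\Sigma_L=Y_1+\dots+Y_L,\qquad\gamma_l=\operatorname{cov}(Y_0,Y_l),\qquad v_n=\gamma_0+2\gamma_1.$$

For $l\ge1$, the mixing coefficient between $\{Y_k,k\le0\}$ and $\{Y_k,k>l\}$ is at most $\alpha(lb)$. If $U$ and $V$ are real and bounded by 1, and generate $\sigma$-algebras with mixing coefficient $\alpha$, then $|\operatorname{cov}(U,V)|\le4\alpha$ (Ibragimov & Linnik 1971, Theorem 17.2.1). For complex variables, the bound becomes $16\alpha$. Since $\alpha(k)$ is nonincreasing,

$$\sum_{l\ge2}|\gamma_l|\le4M^2\sum_{l\ge1}\alpha(lb)\le\frac{4M^2}b\sum_{k\ge1}\alpha(k)\to0.\tag{14}$$

Consequently, a sum of any $p$ of the $Y_k$ has variance $O(p)$, and $\operatorname{var}\Sigma_p=p\{v_n+o(1)\}$ if $p\to\infty$. In particular, $v_n$ is bounded and $\liminf v_n\ge0$. Both lemmas below also hold along subsequences.

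**Lemma 2.** *If $v_n\to v$ and $N\to\infty$, then $N^{-1/2}\Sigma_N$ converges in law to $\mathcal N(0,v)$.*

*Proof.* We use Bernstein's classical blocking argument. Put $e=\min(b,N)^{-1/6}$, $p=\lceil e\sqrt N\rceil$ and $l=\lceil e^2\sqrt N\rceil$. Form $r=\lfloor N/(p+l)\rfloor$ groups of $p$ consecutive terms, separated by gaps of $l$ terms. The omitted terms number $o(N)$, so their contribution is negligible.

Replacing the group sums by independent copies changes the characteristic function by at most $16r\alpha(lb)$. As $k\alpha(k)$ is bounded, this is $O\{N/(plb)\}=O(b^{-1/2})$. After division by $\sqrt N$, the independent copies are bounded by $Mp/\sqrt N\to0$, and their total variance tends to $v$. Lindeberg's theorem completes the proof. ∎

For a stationary 1-dependent sequence with zero asymptotic variance, all centered partial sums have the same law (Janson 2015, Corollary 1.4). The following version for triangular arrays is proved by the Cesàro averaging mentioned in Remark 2.1 of that paper.

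**Lemma 3.** *If $v_n\to0$, then $E|\Sigma_L|-E|Y_1|\to0$ for each fixed $L\ge1$.*

*Proof.* Fix an integer $m$, and put

$$A=\sum_{l=1}^m(1-l/m)Y_{1-l},\qquad B_L=\sum_{l=1}^m(1-l/m)Y_{L+l}.$$

Then $A+\Sigma_L+B_L=\sum_kw_kY_k$, where the weights satisfy $\sum_k(w_{k+1}-w_k)^2=2/m$. By (14),

$$\operatorname{var}\Bigl(\sum_kw_kY_k\Bigr)=v_n\sum_kw_k^2-\gamma_1\sum_k(w_{k+1}-w_k)^2+o(1)\le\frac{2M^2}m+o(1).$$

Hence $E|\Sigma_L|$ differs from $E|A+B_L|$ by at most $M\sqrt{2/m}+o(1)$.

The variables $A$ and $B_L$ are bounded by $mM$, and their mixing coefficient is at most $\alpha(b)\to0$. Their mixed moments therefore factorize asymptotically. Moreover, $B_L$ has the same law as $B_1$. Approximating $|x+y|$ uniformly by polynomials, we obtain $E|A+B_L|-E|A+B_1|\to0$. It follows that

$$\limsup_n\bigl|E|\Sigma_L|-E|Y_1|\bigr|\le2M\sqrt{2/m},$$

and it remains to let $m\to\infty$. ∎
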